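# The Cost of Ambiguity: Size Bounds for Recurrent Networks that Output the State Memberships of Fuzzy Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Omlin, Giles and Thornber encode fuzzy finite-state automata (FFAs) in single-layer, second-order sigmoidal recurrent networks whose neurons output state memberships. They first split every *ambiguous* state, that is, every state entered on one symbol with different weights. We determine the cost of omitting this step, so that one neuron must output the membership of each original state after every symbol. Auxiliary neurons and arbitrary real weights are allowed.

For $n$ states, unrestricted alphabets and any fixed accuracy $\varepsilon\le 1/5$, the worst-case number of neurons is $2^{\Theta(\sqrt n)}$. The lower bound uses an exponentially large alphabet and a single ambiguous state with two weights. Once that state is split, $n+1$ neurons suffice. More generally, for indegree $r\le n/4$ and $2^{1-r}\le\varepsilon\le1/5$, the number is $(n/r)^{\Theta(\sqrt{r\log(1/\varepsilon)})}$. For polynomially many symbols $m\ge3$, three transition weights and $\varepsilon\le1/100$, it is $\Theta(nm)$. If the sigmoids are replaced by Gaussian radial basis functions, the exponential bound holds even for unambiguous automata. The main tool is a rank bound for set disjointness that places no upper limit on the entries at disjoint pairs.

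## 1 Introduction

### 1.1 Motivation

One attraction of a neuro-fuzzy model is that its signals can be read directly: the output of a neuron is the degree to which a state is occupied. Omlin, Giles and Thornber [6] obtain such a representation by giving each sigmoidal neuron a variable output range. The neuron saturates either at 0 or at the weight of the incoming transition. If two transitions enter a state on the same symbol with different weights, no single range serves both, and the state is split. Its membership is then spread over several neurons.

One might hope to avoid this. A sigmoid takes every value between its two limits, and a few auxiliary neurons might steer it to the right one. We show that, over large alphabets, exponentially many can be needed, and we find the exponent up to a constant factor. The method also addresses a question left open in [6]: how do radial basis neurons compare with sigmoidal neurons for representing FFAs?

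### 1.2 Background

Deterministic automata have stable encodings with about one second-order neuron per state [13], and direct encodings of nondeterministic automata are also known [3]. The first-order construction of Minsky [11] instead uses a neuron for each pair of a state and a symbol. Goudreau et al. [7] showed that first-order networks can require state splitting, and Svete and Cotterell [19] gave lower bounds for them that are linear in the alphabet size. FFAs can be encoded by determinization followed by a linear output layer [14], or by the splitting method of [6]. We know of no earlier lower bound showing that splitting is needed in that model.

Our lower bounds invert the output nonlinearity and estimate the rank of the resulting matrix, as is done for the softmax bottleneck [21]. Entrywise approximation of the disjointness matrix on $n$ elements requires rank $2^{\Theta(\sqrt n)}$. The lower bound is due to Razborov [15] (see also [10]), and the upper bound follows from [1]. Sherstov's pattern matrix method [17] is a general route to such lower bounds. It was recently applied to embeddings that approximate a maximum of inner products [8, 9].

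These results concern bounded matrices. A neuron with output near 0 can have an arbitrarily negative net input, so they do not apply to our main problem. One-sided approximation has been studied by Gavinsky and Sherstov [5] for communication protocols, where the relevant matrices are again bounded. For unbounded entries, entrywise powering and the sign-rank theorem of Razborov and Sherstov [16] give $2^{\Omega(\sqrt n/\log n)}$. We remove the logarithm and obtain the dependence on set size and accuracy. The new step is to show that in a matrix of low rank, large entries that are rare in every row are of moderate size on half of the columns.

### 1.3 Overview of Paper

Sections 2 and 3 define the automata and their representation. Section 4 proves the rank bound. Section 5 constructs stable networks for arbitrary FFAs. Section 6 proves the matching lower bounds for one ambiguous state (Theorem 6.1), polynomial alphabets (Theorem 6.2) and radial basis neurons (Theorem 6.3). Section 7 lists open problems.

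All bounds concern the setting of [6], in which a single recurrent layer makes one update per symbol and displays the memberships itself. They do not apply to networks with a separate output layer or with delayed outputs.

## 2 Fuzzy Finite-State Automata

**Definition 2.1** *An FFA has states $Q=\{q_1,\dots,q_n\}$, one of which is the start state, symbols $a_1,\dots,a_m$, and weights $\theta_{ijk}\in[0,1]$. There is a transition from $q_j$ to $q_i$ on $a_k$ if $\theta_{ijk}>0$. The indegree is the largest number of transitions that enter one state on one symbol. A state is ambiguous if two transitions enter it on the same symbol with different weights.*

We identify states with their indices. Let $\mu_i(s)$ be the membership of $q_i$ after the string $s$, and call $q_i$ *occupied* if $\mu_i(s)>0$. Initially the start state has membership 1 and all others have membership 0. Afterwards,

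$$\mu_i(sa_k)=\max_j\,\min\big(\nu_j(s),\theta_{ijk}\big).$$

We consider two choices of $\nu$:

- Under the *transition rule*, $\nu_j(s)$ is 1 if $q_j$ is occupied and 0 otherwise. For unambiguous FFAs this gives the ideal signals of [6].
- Under the classical *max-min rule* [4], $\nu_j=\mu_j$.

Our results hold under either rule unless one is specified.

For $0<\lambda\le1$, define the cuts $C_\lambda(s)=\{j:\nu_j(s)\ge\lambda\}$ and $A_\lambda(i,k)=\{j:\theta_{ijk}\ge\lambda\}$. Let $\mathrm{OR}_A(C)$ be 1 if $A\cap C\ne\emptyset$ and 0 otherwise, and put $\mathrm{NOR}_A=1-\mathrm{OR}_A$. Then

$$\mu_i(sa_k)\ge\lambda\iff \mathrm{OR}_{A_\lambda(i,k)}(C_\lambda(s))=1. \tag{1}$$

Moreover, for every $B\subseteq Q$ there is a set $P=P_\lambda(B,k)$ such that, for all $s$,

$$\mathrm{OR}_B(C_\lambda(sa_k))=\mathrm{OR}_P(C_\lambda(s)). \tag{2}$$

Under the max-min rule, $P=\bigcup_{i\in B}A_\lambda(i,k)$. Under the transition rule, $P$ is the set of states with a transition into $B$ on $a_k$.

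## 3 Representation of Fuzzy States

### 3.1 Preliminaries

A sigmoidal network with $N$ neurons starts in an arbitrary fixed state and evolves by

$$S_i(sa_k)=\rho_{ik}\;g\Big(b_{ik}+\sum_{j=1}^N W_{ijk}S_j(s)\Big),\qquad g(u)=\frac1{1+e^{-u}}.$$

The weights and biases are arbitrary reals, and the output ranges $\rho_{ik}$ are arbitrary positive reals. We call the argument of $g$ the *net input*. The neurons of [6] are a special case.

**Definition 3.1** *A network with $N\ge n$ neurons represents an FFA with accuracy $\varepsilon>0$ if $|S_i(s)-\mu_i(s)|\le\varepsilon$ for all $i\le n$ and all strings $s$. The first $n$ neurons are state neurons and the others are auxiliary.*

Since the strings have arbitrary length, this definition includes stability. Let $N(n,r,\varepsilon)$ be the least number of sigmoidal neurons that suffices for every FFA with $n$ states and indegree at most $r$, over any finite alphabet.

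### 3.2 Unambiguous Automata

For comparison we record the construction of [6], with the threshold moved to half of the smallest weight.

**Lemma 3.1** *Under the transition rule, an FFA without ambiguous states is represented with any accuracy $\varepsilon>0$ by $n$ sigmoidal neurons.*

Proof: Let $\theta$ be the smallest positive weight and let $\eta=\min(\varepsilon,\theta/(4n))$. Let $\rho_{ik}$ be the common weight of the transitions into $q_i$ on $a_k$, or 1 if there are none. Put $b_{ik}=-H\theta/2$. Put $W_{ijk}=H$ if $\theta_{ijk}>0$ and $W_{ijk}=0$ otherwise. Start from the exact memberships.

Suppose all errors are at most $\eta$. The outputs of the predecessors of $q_i$ sum to at least $3\theta/4$ if one of them is occupied, and to at most $\theta/4$ otherwise. The next error is thus at most $e^{-H\theta/4}$, which is at most $\eta$ for large $H$. □

## 4 A Rank Bound with Unbounded Entries

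### 4.1 Preliminaries

Let $d_\varepsilon(t)$ be the least degree of a real polynomial that is within $\varepsilon$ of the NOR function on all of $\{0,1\}^t$. Clearly $d_\varepsilon(t)\le t$. We write $\log$ for the logarithm to base 2, and we quote one result.

**Lemma 4.1** ([2, 20]) *Uniformly for $2^{-t}\le\varepsilon\le1/3$, we have $d_\varepsilon(t)=\Theta(\sqrt{t\log(1/\varepsilon)})$.*

The upper bound holds trivially for smaller $\varepsilon$ as well. If $d=d_\varepsilon(t)$ and $\varepsilon\le1/3$, linear programming duality gives a function $\psi:\{0,1\}^t\to\mathbb R$ with

$$\sum_z|\psi(z)|=1,\qquad \psi(0)>\varepsilon,\qquad \sum_z\psi(z)f(z)=0\ \text{ whenever }\deg f<d. \tag{3}$$

Fix an integer $p\ge2$ and let $U=[t]\times[p]\times\mathbb Z_p$. The rows of our matrices are pairs $(v,w)\in[p]^t\times\mathbb Z_p^t$, and the columns are arrays $x\in\mathbb Z_p^{t\times p}$. They stand for the following subsets of $U$:

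$$A_{v,w}=\{(i,v_i,w_i):i\in[t]\},\qquad C_x=\{(i,j,c):c\ne x_{ij}\}.$$

Write $x|_v=(x_{1v_1},\dots,x_{tv_t})$. The two sets are disjoint exactly when $x|_v=w$. This happens for a fraction $p^{-t}$ of the entries in each row.

Norms and inner products below are those of $L^2$ under the uniform probability measure.

### 4.2 A Spectral Estimate

For $y\in\mathbb Z_p^t$, let $z(y)\in\{0,1\}^t$ mark the nonzero coordinates of $y$. Let $\varphi(y)$ be $\psi(z(y))$ divided by the probability that a uniform vector has the pattern $z(y)$. Then $\mathbb E|\varphi|=1$, and for every function $f$,

$$\mathbb E_y\,\varphi(y)f(y)=\sum_z\psi(z)\,\mathbb E[f(y)\mid z(y)=z]. \tag{4}$$

For a function $f$ on the columns, define

$$(\Psi f)(v,w)=\mathbb E_x\,\varphi(x|_v-w)f(x).$$

The next lemma is Sherstov's pattern matrix estimate [17], with $\mathbb Z_p$ in place of $\mathbb Z_2$.

**Lemma 4.2** $\|\Psi f\|\le p^{-d/2}\|f\|$.

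Proof: Expand $f=\sum_\alpha\hat f(\alpha)\chi_\alpha$ in the characters of $\mathbb Z_p^{t\times p}$, and let $|\alpha|$ be the number of nonzero entries of $\alpha$. Say that $v$ *covers* $\alpha$ if all these entries lie in the cells $(i,v_i)$. If $v$ does not cover $\alpha$, then $(\Psi\chi_\alpha)(v,w)=0$. Otherwise

$$(\Psi\chi_\alpha)(v,w)=\chi_{\alpha|_v}(w)\cdot\mathbb E_y\,\varphi(y)\chi_{\alpha|_v}(y).$$

The last expectation has modulus at most 1. Given $z(y)=z$, the coordinates of $y$ are independent and the law of $y_i$ depends only on $z_i$. Hence $\mathbb E[\chi_{\alpha|_v}(y)\mid z(y)=z]$ is a polynomial in $z$ of degree at most $|\alpha|$. By (3) and (4), the expectation vanishes when $|\alpha|<d$.

For fixed $v$, distinct covered $\alpha$ give distinct characters of $w$. A uniform $v$ covers $\alpha$ with probability at most $p^{-|\alpha|}$. Therefore

$$\|\Psi f\|^2\le\sum_{|\alpha|\ge d}p^{-|\alpha|}|\hat f(\alpha)|^2\le p^{-d}\|f\|^2.\qquad\square$$

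### 4.3 Control of Large Entries

The following lemma holds for any real matrix. It uses the classical device of a basis of maximum volume.

**Lemma 4.3** *Let $F$ have rank $R\ge1$. Suppose that in every row, the fraction of entries with absolute value above $\gamma$ is less than $1/(8R)$. Then in at least half of the columns, all entries have absolute value at most $R\gamma$.*

Proof: Say that a list of vectors *reaches* a vector if the vector is a linear combination of the list whose coefficients have absolute sum at most $R$.

Take any list of $4R+1$ columns. Choose from it a basis of its span with the largest volume. By Cramer's rule, every other member has coefficients of absolute value at most 1 in this basis. Thus at most $R$ members of the list are not reached by the remaining members.

By symmetry, a random column fails to be reached by $4R$ independent random columns with probability at most $R/(4R+1)<1/4$. Call a column *good* if such a sample reaches it with probability at least $1/2$. By Markov's inequality, at least half of the columns are good.

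Fix a good column and any row. The probability that some sampled column exceeds $\gamma$ in absolute value in this row is less than $4R/(8R)=1/2$. So some sample both reaches the column and is bounded by $\gamma$ in this row. The entry therefore has absolute value at most $R\gamma$. □

**Theorem 4.1** *Let $0<\varepsilon\le1/3$ and $d=d_\varepsilon(t)$. Suppose that $F((v,w),x)\ge1$ whenever $A_{v,w}\cap C_x=\emptyset$, and that $|F((v,w),x)|\le\varepsilon/2$ otherwise. Then*

$$\operatorname{rank}F\ \ge\ \tfrac18\min(p^d,p^{t/2})\ \ge\ \tfrac18\,p^{d/2}.$$

Proof: Put $\gamma=\varepsilon/2$ and assume that $R=\operatorname{rank}F<p^{t/2}/8$. Then $p^{-t}<1/(8R)$, so Lemma 4.3 applies. Let $G$ equal $F$ on the columns that the lemma provides, and 0 on the others. The rank of $G$ is at most $R$, and

$$\|G\|^2\le\gamma^2+p^{-t}R^2\gamma^2\le2\gamma^2.$$

For any fixed $x$ and $v$, equations (3) and (4) give

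$$\mathbb E_w\,\varphi(x|_v-w)F((v,w),x)\ \ge\ \psi(0)-\gamma\ \ge\ \gamma.$$

Large entries only help in this inequality, because $\psi(0)$ is positive. Since at least half of the columns were kept,

$$K:=\mathbb E_{v,w,x}\,\varphi(x|_v-w)\,G((v,w),x)\ \ge\ \gamma/2.$$

Write $G=\sum_l e_l(v,w)f_l(x)$ with at most $R$ terms and orthonormal $f_l$. Then $\sum_l\|e_l\|^2=\|G\|^2$. By Lemma 4.2 and the Cauchy–Schwarz inequality,

$$K=\sum_l\langle e_l,\Psi f_l\rangle\le p^{-d/2}\sqrt R\,\|G\|\le p^{-d/2}\sqrt{2R}\,\gamma.$$

The two estimates give $R\ge p^d/8$. □

## 5 Network Construction

### 5.1 Architecture

The auxiliary neurons are saturated and record whether certain sets of states meet the current cuts. The state neurons combine these signals. Their outputs are never fed back, so their errors do not accumulate.

**Lemma 5.1** *Let $\varepsilon\le1/5$. Let $0=\lambda_0<\dots<\lambda_L\le1$ be levels such that rounding any transition weight down to a level changes it by at most $\varepsilon/4$. For each $l\ge1$, let $\mathcal B_l$ be a family of subsets of $Q$. Suppose that every function $\mathrm{OR}_{A_{\lambda_l}(i,k)}$ is uniformly within $\varepsilon^2/2$ of an affine combination of the functions $\mathrm{OR}_B$, $B\in\mathcal B_l$. Then the FFA is represented with accuracy $\varepsilon$ by at most $n+\sum_{l=1}^L(n+|\mathcal B_l|)$ sigmoidal neurons.*

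Proof: All output ranges are 1. For each $l\ge1$, create a neuron $T_{l,B}$ for each $B$ that is a singleton or belongs to $\mathcal B_l$. Its ideal value is $\mathrm{OR}_B(C_{\lambda_l}(s))$, and it starts at its ideal value. On $a_k$ it has bias $-H/2$ and weight $H$ from each $T_{l,\{j\}}$ with $j\in P_{\lambda_l}(B,k)$. Its other weights are 0.

Let $0<\eta\le1/(4n)$ and $H=4\ln(1/\eta)$. Suppose all auxiliary errors are at most $\eta$. By (2), the net input of $T_{l,B}$ is at least $H/4$ if its next ideal value is 1, and at most $-H/4$ otherwise. The next error is at most $e^{-H/4}=\eta$, so this bound holds for all strings.

For the state neurons, let $y_l$ be the point of $[\varepsilon/4,1-\varepsilon/4]$ nearest to $\lambda_l$, and let $h_l=g^{-1}(y_l)$. By (1), the quantity

$$h_0+\sum_{l=1}^L(h_l-h_{l-1})\,\mathrm{OR}_{A_{\lambda_l}(i,k)}(C_{\lambda_l}(s)) \tag{5}$$

equals $h_{l^*}$, where $\lambda_{l^*}$ is the largest level not exceeding $\mu_i(sa_k)$. This membership is 0 or a transition weight, so $y_{l^*}$ is within $\varepsilon/2$ of it.

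Replace each OR in (5) by its affine approximation. The increments $h_l-h_{l-1}$ are nonnegative and sum to at most $2\ln(4/\varepsilon)$, so the value changes by at most $\varepsilon^2\ln(4/\varepsilon)\le0.6\,\varepsilon$. Use the resulting affine function of the neurons $T_{l,B}$ as the net input of $S_i$ on $a_k$.

There are finitely many coefficients, and they do not depend on $\eta$. For small $\eta$, the auxiliary errors therefore add at most $\varepsilon$ to the error of the net input. Since $g'\le1/4$, the total output error is at most $\varepsilon/2+1.6\,\varepsilon/4<\varepsilon$. □

### 5.2 Choice of Auxiliary Neurons

A general low-rank approximation of disjointness is not enough here, since the network must be able to update its features in one step. We need features of the form $\mathrm{OR}_B$. We obtain them by sampling from a polynomial with small coefficients in a basis of conjunctions. Polynomials of this kind also appear in [18].

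**Lemma 5.2** *Let $r\le n$ and $2^{1-r}\le\varepsilon\le1/5$. There is a family $\mathcal B$ of $(2n/r)^{O(\sqrt{r\log(1/\varepsilon)})}$ subsets of $Q$ such that every $\mathrm{OR}_A$ with $|A|\le r$ is uniformly within $\varepsilon^2/2$ of an affine combination of the $\mathrm{OR}_B$, $B\in\mathcal B$.*

Proof: Let $D=d_{\varepsilon^2/4}(r)$, which is $O(\sqrt{r\log(1/\varepsilon)})$ by Lemma 4.1. After symmetrization, a multilinear approximation of NOR with error $\varepsilon^2/4$ has the form

$$\sum_{j=0}^D\alpha_j\ \operatorname*{avg}_{|B|=j}\ \prod_{i\in B}(1-z_i).$$

We first bound its coefficients. If the variables $1-z_i$ are independent bits with mean $\xi$, its expectation is $\sum_j\alpha_j\xi^j$. This polynomial is thus bounded by 2 in absolute value on $[0,1]$. Its coefficients in the Chebyshev basis $T_j(2\xi-1)$ have absolute value at most 4. The Chebyshev recurrence shows that the coefficients of $T_j(2\xi-1)$ have absolute sum at most $7^j$. Hence

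$$\sum_j|\alpha_j|\le5\cdot7^D.$$

Add $r$ dummy elements to $Q$ to obtain $Q'$, and pad each $A$ with dummies to a set $A'$ of size $r$. For each $j\le D$, sample $J$ independent uniform $j$-subsets $B$ of $Q'$. One such subset lies in $A'$ with probability

$$\pi_j=\binom rj\Big/\binom{n+r}j\ \ge\ \Big(\frac r{6n}\Big)^D.$$

For $C\subseteq Q$, the variable $\pi_j^{-1}\mathbf 1[B\subseteq A']\,\mathrm{NOR}_B(C)$ lies in $[0,\pi_j^{-1}]$. Its mean is the average of $\mathrm{NOR}_B(C)$ over the $j$-subsets of $A'$. Take

$$\tau=\frac{\varepsilon^2}{20\cdot7^D},\qquad J=\big\lceil 2n\,\tau^{-2}(6n/r)^{2D}\big\rceil.$$

By Hoeffding's inequality, the sample mean errs by more than $\tau$ with probability at most $2e^{-4n}$. There are at most $8^n$ triples $(j,A,C)$, so some sample succeeds for all of them.

Combining the sample means with the coefficients $\alpha_j$ approximates $\mathrm{NOR}_A$ within $\varepsilon^2/4+5\cdot7^D\tau=\varepsilon^2/2$. Let $\mathcal B$ consist of the sampled sets intersected with $Q$. Then

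$$|\mathcal B|\le(D+1)J\le(n/\varepsilon)^{O(1)}(42n/r)^{2D}.$$

The stated size follows from $n\le(2n/r)^{2\sqrt r}$ and $1/\varepsilon\le2^{\sqrt{r\log(1/\varepsilon)}}$. □

Apply Lemma 5.1 with the multiples of $\varepsilon/4$ as levels and with every $\mathcal B_l$ equal to $\mathcal B$. This gives the following bound.

**Corollary 5.1** *For $r\le n$ and $2^{1-r}\le\varepsilon\le1/5$, we have $N(n,r,\varepsilon)\le(2n/r)^{O(\sqrt{r\log(1/\varepsilon)})}$.*

## 6 Network Size Analysis

### 6.1 Preliminaries

Each hard automaton contains a *register* over a set $U$. It consists of the start state and a chain of cells, namely the elements of $U$ and one further cell $q_{\rm top}$. Its transitions all have weight 1:

- The start state loops on the symbols 0 and 1.
- The start state leads to the first cell on 1.
- Each cell except the last leads to the next cell on both 0 and 1.

The register has indegree 1. For every set $C$ of cells, there is a binary string $s_C$ after which exactly the start state and the cells of $C$ are occupied.

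All other states will have no outgoing transitions. The two rules of Section 2 therefore agree on these automata.

A sigmoidal neuron with range $\rho$ and output $\xi$ has net input $h(\xi)=\ln\frac{\xi}{\rho-\xi}$. We will use

$$h'(\xi)=\frac1\xi+\frac1{\rho-\xi},\qquad h(\xi_2)-h(\xi_1)\ge\ln\frac{\xi_2}{\xi_1}\quad(0<\xi_1\le\xi_2<\rho). \tag{6}$$

### 6.2 A Single Ambiguous State

Let $r\ge4$ and $n\ge4r$. Put $t=r-1$ and $p=\lfloor\sqrt{n/r}\rfloor$, so that $p\ge2$ and $p\ge(n/r)^{1/4}$.

The automaton $M_{n,r}$ consists of the register over the set $U$ of Section 4 and one target state $q_*$. For every row $(v,w)$ there is a symbol $a_{v,w}$. On this symbol, each cell of $A_{v,w}$ leads to $q_*$ with weight $1/2$, and $q_{\rm top}$ leads to $q_*$ with weight 1.

This uses $tp^2+3\le n$ states, and we add isolated states to reach $n$. The indegree is $r$ and the alphabet has $p^{2t}+2$ symbols. Only $q_*$ is ambiguous. Splitting it by weight gives an unambiguous FFA, which $n+1$ neurons represent by Lemma 3.1.

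**Lemma 6.1** *Let $2^{1-r}\le\varepsilon\le1/5$. A sigmoidal network that represents $M_{n,r}$ with accuracy $\varepsilon$ has $(n/r)^{\Omega(\sqrt{r\log(1/\varepsilon)})}$ neurons.*

Proof: Fix a symbol $a=a_{v,w}$, and let $\rho$ be the range of the neuron of $q_*$ on $a$. After $s_{\{q_{\rm top}\}}a$, the membership of $q_*$ is 1. Hence $\rho\ge4/5$, and (6) gives $h'\le14$ on $[0.3,0.7]$.

Let $u(x)$ be the net input of this neuron when it reads $a$ after $s_{C_x}$, and put $u_0=h(1/2-\varepsilon)$. There are two cases.

- If $A_{v,w}$ meets $C_x$, the membership is $1/2$. Then $u_0\le u(x)\le u_0+28\varepsilon$.
- If the sets are disjoint, the membership is 0 and the output is at most $0.2$. By (6), $u(x)\le u_0-\ln1.5\le u_0-0.4$.

Define

$$F_0((v,w),x)=\frac{u_0+14\varepsilon-u(x)}{0.4+14\varepsilon}.$$

Each row of $F_0$ is an affine function of the network state after $s_{C_x}$. Thus $\operatorname{rank}F_0\le N+1$. The entries are at least 1 on disjoint pairs. On the other pairs their absolute value is at most

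$$\frac{35\varepsilon}{1+35\varepsilon}\le\min(35\varepsilon,\,7/8).$$

Let $F$ be the entrywise 33rd power of $F_0$. Its rank is at most $(N+1)^{33}$. Since $35\,(7/8)^{32}<1/2$, it satisfies the hypotheses of Theorem 4.1. With $d=d_\varepsilon(r-1)$ and $N\ge2$, we obtain

$$N^{69}\ \ge\ 8(N+1)^{33}\ \ge\ p^{d/2}\ \ge\ (n/r)^{d/8}.$$

Lemma 4.1 completes the proof. □

The proof uses the accuracy of only one neuron, on strings of length at most $n$. On these strings, transitions of different weights never enter $q_*$ at the same time. The bound therefore does not depend on resolving conflicts by the maximum.

Corollary 5.1 and Lemma 6.1 give our main result.

**Theorem 6.1** *There are absolute constants $c,c'>0$ such that, for $n\ge4r$ and $2^{1-r}\le\varepsilon\le1/5$,*

$$(n/r)^{c\sqrt{r\log(1/\varepsilon)}}\ \le\ N(n,r,\varepsilon)\ \le\ (n/r)^{c'\sqrt{r\log(1/\varepsilon)}}.$$

*The lower bound holds for an FFA with one ambiguous state, transition weights $1/2$ and $1$, and at most $(n/r)^r+2$ symbols.*

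Taking $r=\lfloor n/4\rfloor$ in the lower bound and $r=n$ in Corollary 5.1 removes the restriction on the indegree.

**Corollary 6.1** *For $n\ge40$ and $2^{-n/5}\le\varepsilon\le1/5$, we have $N(n,n,\varepsilon)=2^{\Theta(\sqrt{n\log(1/\varepsilon)})}$.*

### 6.3 Alphabets of Polynomial Size

For a small alphabet, a network can prepare for every possible next symbol by taking $\mathcal B_l=\{A_{\lambda_l}(i,k):i\le n,\ k\le m\}$. If the levels are the $L$ distinct positive weights, Lemma 5.1 gives

$$N\le n+L(n+nm). \tag{7}$$

So the large alphabet in Theorem 6.1 is unavoidable. For three weights and polynomial alphabets, (7) is optimal up to a constant factor.

**Theorem 6.2** *Fix an integer $\kappa\ge1$. Let $n$ be sufficiently large, $3\le m\le n^\kappa$ and $\varepsilon\le1/100$. Consider FFAs with $n$ states, $m$ symbols and transition weights in $\{1/3,2/3,1\}$. In the worst case, representing them with accuracy $\varepsilon$ takes $\Theta(nm)$ sigmoidal neurons, with constants depending only on $\kappa$.*

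Proof: The upper bound is (7). For the lower bound, let $d=\kappa+2$. By Lemma 4.1, choose a constant $t$ with $d_{1/3}(t)\ge d$, and take $\psi$ as in (3) for error $1/3$.

Choose a prime $p$ between $n/(8t)$ and $n/(4t)$. For large $n$, we have $p\ge t$ and $p^d\ge n^{\kappa+1}$. Let $U=[t]\times\mathbb F_p$. As in the designs of [12], take the graphs of the polynomials of degree less than $d$ over $t$ distinct points of $\mathbb F_p$. These are $p^d$ subsets of $U$ of size $t$, and any two share fewer than $d$ elements.

To the register over $U$, add $\lceil n/2\rceil$ target states and $m-2$ new symbols, and pad to $n$ states. Assign a different graph $A$ to each pair of a target and a new symbol. There are at least $nm/6$ such pairs. On that symbol, the target is entered

- from the start state with weight $1/3$,
- from each cell of $A$ with weight $2/3$, and
- from $q_{\rm top}$ with weight 1.

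Let $V$ be the space of functions of $C\subseteq U$ spanned by the constant function and the outputs $S_j(s_C)$. Then $\dim V\le N+1$.

Fix a pair with graph $A$, and let $u(C)$ be the net input of the target's neuron when the symbol follows $s_C$. The required membership is $1/3$ if $A\cap C=\emptyset$ and $2/3$ otherwise. The transition from $q_{\rm top}$ forces $\rho\ge0.99$, so $h'\le7$ on $[1/3-\varepsilon,2/3+\varepsilon]$. By (6), the function

$$f_A=\frac{h(2/3)-u}{h(2/3)-h(1/3)}\in V$$

is uniformly within $0.07/\ln2<1/6$ of $\mathrm{NOR}_A$.

Let $\varphi_A(C)=2^t\psi(z)$, where $z\in\{0,1\}^t$ records which elements of $A$ lie in $C$. Under the uniform distribution on $C$,

$$\langle f_A,\varphi_A\rangle\ge\tfrac13-\tfrac16=\tfrac16,\qquad\|f_A\|\le2,\qquad\|\varphi_A\|^2\le2^t.$$

Hence the projection of $\varphi_A/\|\varphi_A\|$ onto $V$ has squared norm at least $2^{-t}/144$.

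The Walsh expansion of $\varphi_A$ involves only subsets of $A$ with at least $d$ elements. Different graphs therefore give orthogonal functions. The squared norms of the projections of an orthonormal family onto $V$ sum to at most $\dim V$. It follows that

$$N+1\ge \frac{nm}{864\cdot2^t}.\qquad\square$$

With ambiguous states, a second-order network can thus need as many neurons, up to a constant, as Minsky's first-order construction uses for deterministic automata.

### 6.4 Radial Basis Neurons

A *Gaussian network* evolves by

$$S_i(sa_k)=\rho_{ik}\exp\big(-(S(s)-c_{ik})^{\mathsf T}\Lambda_{ik}(S(s)-c_{ik})\big),$$

with arbitrary positive ranges $\rho_{ik}$, centers $c_{ik}$ and positive semidefinite matrices $\Lambda_{ik}$. Definition 3.1 applies unchanged. For these networks, splitting states does not prevent the exponential cost.

**Theorem 6.3** *Let $n\ge4r$ and $2^{1-r}\le\varepsilon\le1/5$. Consider unambiguous FFAs with $n$ states and indegree at most $r$, over arbitrary finite alphabets. In the worst case, representing them with accuracy $\varepsilon$ takes $(n/r)^{\Theta(\sqrt{r\log(1/\varepsilon)})}$ Gaussian neurons. The upper bound also holds for ambiguous FFAs.*

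Proof: For the lower bound, delete the transitions from $q_{\rm top}$ to $q_*$ in $M_{n,r}$. The result is unambiguous. Repeat the proof of Lemma 6.1 with $u$ equal to the exponent and $h(\xi)=\ln(\xi/\rho)$. For every $\rho$, we have $h'\le14$ on $[0.3,0.7]$ and $h(\xi_2)-h(\xi_1)=\ln(\xi_2/\xi_1)$. Thus $F_0$ satisfies the same inequalities. Its rows are quadratic in the network state, so its rank is at most $(N+1)^2$. This changes only the constant in the exponent.

For the upper bound, use the levels and families of Corollary 5.1. Replace $T_{l,B}$ by a neuron $Y_{l,B}$ with ideal value $\mathrm{NOR}_B(C_{\lambda_l}(s))$ and update

$$\exp\Big(-H\sum_{j\in P_{\lambda_l}(B,k)}(1-Y_{l,\{j\}})^2\Big),\qquad H=4\ln(1/\eta).$$

Suppose all errors are at most $\eta\le1/2$. The next error is at most $e^{-H/4}=\eta$ when the ideal value is 0, and at most $Hn\eta^2$ when it is 1. For small $\eta$ we have $Hn\eta\le1$, so the errors stay at most $\eta$.

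For the state neurons, use (5) with $h_l=\ln y_l$. The increments now sum to at most $\ln(4/\varepsilon)$, so the affine approximation has error at most $0.3\,\varepsilon$. For $Y\in\{0,1\}$, a term $\beta Y$ equals $-|\beta|Y^2$ if $\beta\le0$, and $\beta-\beta(1-Y)^2$ if $\beta>0$. On ideal values, the exponential of the affine function is therefore a Gaussian, with the constants absorbed into $\rho_{ik}$.

By continuity, for small $\eta$ the output is $y_{l^*}e^\Delta$ with $|\Delta|\le0.4\,\varepsilon$. This is within $\varepsilon/2$ of $y_{l^*}$, and hence within $\varepsilon$ of the membership. □

## 7 Conclusions

The removal of ambiguities in [6] cannot be replaced by a better choice of weights or by polynomially many auxiliary neurons when alphabets are unrestricted. At fixed accuracy $\varepsilon\le1/5$, leaving one state unsplit can raise the size of a single-layer sigmoidal network from $n+1$ to $2^{\Theta(\sqrt n)}$, and no FFA costs more. For polynomial alphabets, three weights and $\varepsilon\le1/100$, the worst-case penalty is a factor of order $m$. When state neurons must output the memberships themselves, a Gaussian layer can need exponentially more neurons than a sigmoidal one over large alphabets, even without ambiguity.

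Two questions remain open. We do not know whether Theorem 6.2 holds with only two weights, because Lemma 4.3 needs disjoint pairs to be rare. We also have not determined the size for all alphabets between polynomial and exponential size.
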